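# Assign Without Clustering: Near-Optimal Regret Against the Best Pooling of Many Small Datasets in a Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions learned from many small datasets are often used to choose among the sources that produced them, as when refugees are assigned to locations under quotas. Pooling locations reduces prediction error, but it also erases the differences on which assignment depends. This paper determines the cost of not knowing which pooling yields the best assignment.

We work in a Gaussian linear model with $M$ locations, $d$ features and equal quotas. Local fits have noise $\sigma$ per coordinate, and each location's effect is no larger than the error of its local fit. The benchmark is the best clustering fitted on an 80% training split.

We give a polynomial-time rule that never searches over clusters. Up to logarithms, its regret is $\sigma\sqrt\lambda$ against overlapping clusters of size at most $\lambda$, and $\sigma\min(M,d)^{1/4}$ against all partitions. The first rate is minimax optimal up to logarithms when $\lambda$ is at least polylogarithmic, $\lambda\le\min(M,d)$, and $M$ is a power of two. Against partitions, exhaustive search has regret at most $4\sigma\log M$. However, under the planted clique conjecture, no polynomial-time rule improves the exponent $1/4$ when $d\le M\le d^{O(1)}$.

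## 1 Introduction

Many prediction problems combine data from several sources in order to decide between those same sources. Patients are referred to hospitals, students are placed in schools, and arriving families are sent to regions. Each source has a limited capacity and a short record of outcomes.

Refugee resettlement is a leading example [1, 3]. Motivated by the Swiss asylum system, Jain, Rothenhäusler, Bansak and Paulson [18] introduced Clustered Transfer Residual Learning (CTRL). It fits a global model, then corrects it for each location with a residual model trained on a small cluster of locations. Their goal is better assignment, which they measure empirically through a ranking metric. Their selection criterion and their theory concern squared error.

Passing from squared error to assignment is difficult for two reasons. First, the objectives can disagree completely. The clustering with the smallest squared error can make all locations look alike and forfeit the whole gain from assignment (Proposition 1). Second, quotas couple the locations. Changing one cluster changes who is sent everywhere else, so clusters cannot be evaluated one location at a time.

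There are two obvious responses. One is to avoid pooling and assign from the local fits, which gives up whatever pooling could have gained. The other is to validate the assignment induced by every system of clusters. With clusters of size $\lambda$, there are up to $M^{\lambda M}$ such systems.

In this paper, we show that in a Gaussian linear model the search is unnecessary. Our rule, *Pessimistic Pooled Assignment (PPA)*, collects all location effects that pass a short list of validation checks. It then picks the assignment that does best against the least favorable of them. We show that this one convex program competes with every clustering of CTRL's form, and we prove lower bounds showing that its rates are essentially the best available.

## 2 Contributions

All results concern the model of Section 4.1, which has Gaussian features, Gaussian local fits, equal quotas and bounded location effects. In that model no policy gains more than $\sigma\sqrt{2d\log M}$ over random assignment. The table gives the optimal regret in units of $\sigma$, ignoring logarithms. The lower bounds require the size conditions in Theorems 3 and 4.

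| Benchmark | Any rule | Polynomial-time rules |
|---|---|---|
| Overlapping clusters of size $\le\lambda$ | $\sqrt{\min(\lambda,M,d)}$ | $\sqrt{\min(\lambda,M,d)}$ |
| Partitions, with $d\le M$ | $1$ | $d^{1/4}$ (exponent optimal under planted clique) |

**Novelty.** To our knowledge, the following are new.

1. *An efficient oracle inequality for assignment value.* PPA uses two local fits per location and does not need to know $\lambda$. With high probability it is also no worse than random assignment.
2. *A structural property of optimal assignments.* The quota-optimal policy depends on the clusters in a nonlinear way. We show that, for small clusters, the matrix determining its value is nevertheless a combination of local fits with small $\ell_1$ norm. The certificate is built from the training noise.
3. *A matching statistical lower bound* for overlapping clusters.
4. *A statistical–computational gap* for partitions, with the exponent identified from both sides.

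## 3 Related Work

*Pooling for prediction.* Jain et al. [18] show that, for leafwise models with negligible covariate shift, averaged local fits can replace the pooled fit. They also compute the risk of a fixed cluster under random shift. Mansour et al. [22] and Thudi et al. [23] learn mixture weights for one target. Blanchard et al. [6] and Chakraborty and Maity [8] study the cost of adapting to unknown similarity in mean estimation. These results control prediction or estimation loss, which does not determine assignment value.

*Pooling for decisions.* Gupta and Kallus [15] and Li, Peng and Rong [19] pool data across separate optimization problems, by shrinkage and by clustering. Gupta and Rusmevichientong [16] tune policies for large linear programs with noisy coefficients. Our benchmark is a combinatorial family of poolings of the very options being compared.

*Policy learning.* Empirical welfare maximization has regret governed by the complexity of the policy class [24, 26]. Our bound for exhaustive validation is a routine instance of this principle. Pessimism over a confidence set is also standard [20]. Our correlation checks follow the Dantzig selector [7], and certifying predictions against a family of decision rules follows outcome indistinguishability [12]. The new step is to show that polynomially many checks cover exponentially many optimal assignments.

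*Lower bounds.* Second-moment bounds for low-rank Gaussian models appear in Banks et al. [2]. Planted clique reductions in statistics were developed by Berthet and Rigollet [5] and by Ma and Wu [21], whose Gaussianization step we use. Even, Giraud and Verzelen [11] give low-degree evidence of a gap for recovering Gaussian clusters. Our hardness result applies to rules that need not recover any cluster.

## 4 Methodology

### 4.1 Preliminaries

Let $M,d\ge2$ and $\ell=\log(Md)$. We write $|\cdot|$ for the Euclidean norm and $U_g$ for row $g$ of a matrix $U$. The letters $c,C$ denote positive absolute constants.

An arrival has features $X\sim N(0,I_d)$. At location $g$, the expected outcome is $f_0(X)+\alpha_g+\langle\theta_g,X\rangle$. A *policy* $\pi$ sends $x$ to location $g$ with probability $\pi_g(x)$ and meets the quotas $E\pi_g(X)=1/M$. The terms $f_0$ and $\alpha_g$ contribute equally under every policy, so the gain over random assignment is

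$$V(\pi)=\langle\theta,B(\pi)\rangle,\qquad B(\pi)_g=E[\pi_g(X)X].$$

As in CTRL, each dataset is split 80/20. We observe the local residual fits from the two splits,

$$Z=\theta+\sigma\xi,\qquad Z'=\theta+2\sigma\xi',$$

where $\xi,\xi'$ are independent standard Gaussian $M\times d$ matrices and $\sigma$ is known. This is the law of least squares with orthogonal designs and Gaussian errors. In that case the pooled fit on a cluster is exactly the average of its local fits.

The parameter space is

$$\Theta=\{\theta:\ |\theta_g|\le\sigma\sqrt d\ \text{ for all } g\}.$$

Thus a dataset is *small* when its local residual fit predicts no better than zero does. This is in line with the Swiss results of [18], where the global model is at least as accurate as the local models for all four base learners.

### 4.2 Clustered Assignment

A *clustering* $\mathcal C$ gives each location a set $\mathcal C(g)\ni g$. Let $w_g$ be the uniform probability vector on $\mathcal C(g)$, and let $s_g=Z^\top w_g$ be the pooled fit.

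The *plug-in policy* $\pi_{\mathcal C}$ maximizes $\langle s,B(\pi)\rangle$, treating locations with equal $s_g$ symmetrically. By semi-discrete transport duality [4], there are prices $p_g$ such that $\pi_{\mathcal C}(x)$ is uniform on the maximizers of $\langle s_g,x\rangle-p_g$. Locations with equal fits have equal prices.

We consider two families. The family $\mathfrak O_\lambda$ consists of all clusterings with $|\mathcal C(g)|\le\lambda$ for every $g$. These clusters may overlap, as they do in CTRL. The family $\mathfrak P$ consists of all partitions, with blocks of any size.

A *rule* maps $(Z,Z')$ to a policy $\hat\pi$. It runs in polynomial time if it samples from $\hat\pi(x)$ in time polynomial in $M$ and $d$. Its regret against a family $\mathfrak F$ is

$$\operatorname{Reg}(\hat\pi;\mathfrak F)=\sup_{\theta\in\Theta}\Big\{\max_{\mathcal C\in\mathfrak F}E\,V(\pi_{\mathcal C})-E\,V(\hat\pi)\Big\}.$$

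The benchmark therefore chooses its clustering with knowledge of $\theta$.

### 4.3 Pessimistic Pooled Assignment

Let $\Pi$ project onto the row space of $Z$. Define $\mathcal S$ as the set of matrices $\vartheta$ such that, for all $g,j$,

$$|\vartheta_g|\le2\sigma\sqrt d,\qquad |\langle\vartheta_g-Z'_g,Z_j\rangle|\le7\sigma\sqrt\ell\,|Z_j|,\qquad \|(\vartheta-Z')\Pi\|_{\rm op}\le\sigma(4\sqrt M+5\sqrt\ell).\tag{1}$$

The second condition says that no training fit explains the validation residual of any location. The third says that no combination of training fits explains a pattern shared across locations.

We would like to maximize $\min_{\vartheta\in\mathcal S}\langle\vartheta,B(\pi)\rangle$ over policies. Algorithm 1 does so on a simulated cohort.

> **Algorithm 1: PPA**
>
> **Input:** $Z$, $Z'$, $\sigma$ and an arrival $x$.
>
> 1. Set $n=Md^4$. Form a cohort $x_1,\dots,x_n$ by inserting $x$ at a uniformly random position $I$ among $n-1$ independent draws from $N(0,I_d)$. Let $\bar x$ be its mean.
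> 2. A *plan* is a nonnegative $n\times M$ matrix $\Gamma$ with row sums $1$ and column sums $n/M$. Put $D(\Gamma)_g=n^{-1}\sum_i\Gamma_{ig}(x_i-\bar x)$.
> 3. Find a plan $\hat\Gamma$ maximizing $\min_{\vartheta\in\mathcal S}\langle\vartheta,D(\Gamma)\rangle$. Use the uniform plan if $\mathcal S$ is empty.
> 4. **Return** location $g$ with probability $\hat\Gamma_{Ig}$.

When $x\sim N(0,I_d)$, the cohort is i.i.d. and independent of $I$. Hence PPA meets the quotas exactly, and $B(\hat\pi)$ is the expectation of $D(\hat\Gamma)$ over the cohort.

## 5 Theoretical Results

We first show why a guarantee for squared error is not enough.

**Proposition 1 (Squared error can select a worthless clustering).** *Let $d\ge\max(M,C)$. There is $\theta\in\Theta$ with the following property. Choosing each $\mathcal C(g)$, with no size cap, to minimize $E|s_g-\theta_g|^2$ gives $V(\pi_{\mathcal C})=0$. The clustering into singletons has expected gain at least $c\sigma\sqrt d$.*

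The proof is in Appendix A. Our main result is the following.

**Theorem 2 (Regret of PPA).** *For all $M,d\ge2$ and $\lambda\ge1$, PPA satisfies*

(a) $\operatorname{Reg}(\hat\pi;\mathfrak O_\lambda)\le C\sigma\ell\sqrt{\min(\lambda,M,d)}$;

(b) $\operatorname{Reg}(\hat\pi;\mathfrak P)\le C\sigma\ell\min(M,d)^{1/4}$;

(c) *for every $\theta\in\Theta$, $V(\hat\pi)\ge0$ with probability at least $1-1/(Md)$.*

The proof is in Appendix B. Gaussian integration by parts writes $B(\pi_{\mathcal C})$ as a sum over pairs of locations, with nonnegative weights that we cannot compute. We bound these weights by testing $B(\pi_{\mathcal C})$ against the summed training noise of each cluster. Every pair contributes positively to this test, in proportion to $|w_g-w_h|_1$. Yet no policy can correlate much with $M$ given vectors. The resulting $\ell_1$ bound is exactly what the correlation checks in (1) require.

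**Theorem 3 (Statistical limits).** *Let $M$ be a power of two.*

(a) *If $\min(\lambda,M,d)\ge C\ell^2$, every rule has $\operatorname{Reg}(\hat\pi;\mathfrak O_\lambda)\ge c\sigma\sqrt{\min(\lambda,M,d)/\ell}$.*

(b) *If $\min(M,d)\ge C\ell^2$, every rule has $\operatorname{Reg}(\hat\pi;\mathfrak P)\ge c\sigma$.*

*Conversely, for all $M,d\ge 2$, choosing the partition that maximizes $\langle Z',B(\pi_{\mathcal C})\rangle$ gives $\operatorname{Reg}(\hat\pi;\mathfrak P)\le4\sigma\log M$.*

The proof is in Appendix C. Under the conditions of part (a), PPA is minimax against overlapping clusters up to a factor $\ell^{3/2}$. Against partitions, exhaustive search does polynomially better. The last result shows that this gap persists for all efficient rules under a standard conjecture.

**Planted clique conjecture.** *Fix $0<\alpha<1/2$, and plant a clique on $2\lfloor n^\alpha\rfloor$ random vertices of $G(n,1/2)$. No randomized polynomial-time algorithm recovers it with probability $n^{-O(1)}$ for infinitely many $n$.*

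Hirahara and Shimizu [17] relate the inverse-polynomial form of the conjecture to the more familiar high-probability form.

**Theorem 4 (Computational limit).** *Assume the planted clique conjecture. Let $\epsilon>0$, and let $M=M(d)$ be efficiently computable with $d\le M\le d^{O(1)}$. No polynomial-time rule has $\operatorname{Reg}(\hat\pi;\mathfrak P)\le\sigma d^{1/4-\epsilon}$ for all large $d$.*

The proof is in Appendix D.

## 6 Runtime

PPA needs $2M$ local fits and no pooled refits. Step 3 maximizes a concave function over a transportation polytope. Evaluating this function means minimizing a linear function over $\mathcal S$, which has a separation oracle based on one singular value computation.

On the coverage event of Appendix B, $\mathcal S$ contains a Frobenius ball of radius $\sigma$ and lies in one of radius $2\sigma\sqrt{Md}$. The ellipsoid method [13] then solves Step 3 to additive error $\sigma$ in polynomial time. We return the uniform plan if the solver fails or cannot certify a nonnegative objective. This adds $O(\sigma)$ to the regret and preserves Theorem 2(c). As usual, we suppress the polynomial-precision discretization of Gaussian variables.

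## 7 Discussion and Conclusion

In this model, the assignment value of the best small clusters can be matched efficiently, at a price that depends on the dimension only logarithmically. Partitions are statistically cheaper to learn. Under planted clique, efficient rules can realize only part of that saving.

Theorem 2 also covers unequal datasets whose quotas are proportional to their sizes. If the sizes are multiples of a common unit, split each location into unit-sized locations, and count $M$ and $\lambda$ in units.

The results have several limitations. The proofs use Gaussian features and the bound defining $\Theta$, so they do not cover CTRL with general base learners. The benchmark is fitted on the training split, whereas CTRL refits on all the data after selecting its clusters. We do not show that the partition rate $M^{1/4}$ is optimal when $d\gg M$. Finally, our constants and cohort size are not tuned for practice, and we report no experiments.

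## A Tools and Proof of Proposition 1

By scaling, we take $\sigma=1$ in all proofs.

We use standard Gaussian concentration [25]. Let $(a_i,b_i)_{i\le d}$ be i.i.d. centered bivariate normal pairs, with $d\ge C\ell$. Each of the following holds with probability at least $1-(Md)^{-6}$:

$$|\langle a,b\rangle-d\,Ea_1b_1|\le C\sqrt{d\ell\,Ea_1^2\,Eb_1^2},\qquad \tfrac14 d\,Ea_1^2\le|a|^2\le4d\,Ea_1^2,\qquad |a_1|\le C\sqrt{\ell\,Ea_1^2}.\tag{2}$$

Each proof applies (2) at most $10M^2$ times, for a total failure probability of at most $(Md)^{-2}$.

**Lemma A.1.** *Every policy has $|B(\pi)_g|\le\sqrt{2\log M}/M$, and hence $\|B(\pi)\|_F\le\sqrt{2(\log M)/M}$. Even without quotas, $|\langle U,B(\pi)\rangle|\le\sqrt{2\log M}\max_g|U_g|$ for every matrix $U$.*

*Proof.* For a unit vector $u$ and $t>0$, Jensen's inequality gives

$$e^{tM\langle u,B(\pi)_g\rangle}\le M\,E[\pi_g(X)e^{t\langle u,X\rangle}]\le Me^{t^2/2}.$$

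Take $t=\sqrt{2\log M}$. The last claim follows from $\langle U,B(\pi)\rangle\le E\max_g\langle U_g,X\rangle$, applied to $U$ and $-U$. ∎

In particular, $|V(\pi)|\le\sqrt{2d\log M}$ on $\Theta$.

The next identity is the softmax computation familiar from Gaussian comparison inequalities [9]. Given a plug-in policy with fits $s$ and prices $p$, define

$$\pi^\varepsilon_g(x)\propto\exp\{(\langle s_g,x\rangle-p_g)/\varepsilon\},\qquad B^\varepsilon=B(\pi^\varepsilon),\qquad \Lambda^\varepsilon_{gh}=\varepsilon^{-1}E[\pi^\varepsilon_g(X)\pi^\varepsilon_h(X)]\ge0.$$

The map $\pi^\varepsilon$ need not meet the quotas.

**Lemma A.2.** *As $\varepsilon\to0$, $B^\varepsilon\to B(\pi_{\mathcal C})$. For every matrix $U$,*

$$\langle U,B^\varepsilon\rangle=\sum_{g<h}\Lambda^\varepsilon_{gh}\langle U_g-U_h,\ s_g-s_h\rangle.\tag{3}$$

*Proof.* The limit follows from dominated convergence. We have $\nabla\pi^\varepsilon_g=\varepsilon^{-1}\sum_h\pi^\varepsilon_g\pi^\varepsilon_h(s_g-s_h)$. Integration by parts gives $B^\varepsilon_g=E\nabla\pi^\varepsilon_g=\sum_h\Lambda^\varepsilon_{gh}(s_g-s_h)$. Summing against $U_g$ proves (3). ∎

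**Lemma A.3.** *Suppose $\gamma\ge0$ and $\langle\theta_g-\theta_h,s_g-s_h\rangle\ge\gamma|s_g-s_h|^2$ for all $g,h$. Then*

$$V(\pi_{\mathcal C})\ge\frac\gamma3\cdot\operatorname*{avg}_{g<h}|s_g-s_h|.$$

*Proof.* Applying (3) to $U=\theta-\gamma s$ gives $V(\pi_{\mathcal C})\ge\gamma\langle s,B(\pi_{\mathcal C})\rangle$. Consider the policy that draws a uniform pair $\{g,h\}$ and picks the location with the larger score $\langle s_\cdot,x\rangle$, breaking ties fairly. It meets the quotas, and $E\max(\langle s_g,X\rangle,\langle s_h,X\rangle)\ge|s_g-s_h|/3$. The plug-in policy does at least as well for the objective $\langle s,B\rangle$. ∎

**Proof of Proposition 1.** Take $\theta_g=(\sqrt d/2)e_g$. If $|\mathcal C(g)|=m$, then

$$E|s_g-\theta_g|^2=\frac d4\Big(1-\frac1m\Big)+\frac dm.$$

This decreases strictly in $m$, so every location pools all the data. All fits are then equal, the plug-in policy is uniform, and $V=0$.

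For singletons, (2) gives $\langle\theta_g-\theta_h,s_g-s_h\rangle\ge d/4$ and $cd\le|s_g-s_h|^2\le Cd$ for all $g\ne h$. Lemma A.3 gives $V\ge c\sqrt d$ on this event. Its complement contributes $o(1)$ to the expectation. ∎

## B Proof of Theorem 2

**Step 1: Coverage.** Condition on $Z$. The variables $\langle\xi'_g,Z_j\rangle/|Z_j|$ are standard normal. They are all at most $3\sqrt\ell$ in absolute value, except with probability $2M^2(Md)^{-9/2}$.

Since $\Pi$ has rank at most $M$, we have $\|\xi'\Pi\|_{\rm op}\le2\sqrt M+2\sqrt\ell$, except with probability $(Md)^{-2}$ [10].

Thus, with probability at least $1-1/(Md)$, the set $\mathcal S$ contains $\theta$ and the unit Frobenius ball around it. On this *coverage event*,

$$V(\hat\pi)\ge E_{\rm cohort}\ \max_\Gamma\min_{\vartheta\in\mathcal S}\langle\vartheta,D(\Gamma)\rangle.\tag{4}$$

The uniform plan has $D=0$, which proves (c).

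**Step 2: Comparison with an arbitrary policy.** Fix any policy $\pi$, which may depend on $\theta$ and $Z$. Label each $x_i$ by a draw from $\pi(x_i)$. Then relabel the minimum number $K$ of individuals needed to obtain a plan $\Gamma$. The label counts are binomial, so $EK\le\sqrt{nM}/2$.

There are three contributions to $E\sum_g|D(\Gamma)_g-B(\pi)_g|$.

- Sampling contributes at most $\sum_g(E[\pi_g|X|^2]/n)^{1/2}\le\sqrt{Md/n}$.
- Centering contributes at most $E|\bar x|\le\sqrt{d/n}$.
- Relabeling contributes at most $(2/n)\sqrt{EK\cdot nd}$, by Cauchy–Schwarz.

With $n=Md^4$, the total is at most $3/\sqrt d$. Rows of matrices in $\mathcal S$ have norm at most $2\sqrt d$, so (4) gives

$$V(\hat\pi)\ge V(\pi)-\max_{\vartheta\in\mathcal S}\langle\theta-\vartheta,B(\pi)\rangle-6.\tag{5}$$

Fix a clustering $\mathcal C$ and a threshold $\lambda\ge1$. In part (a), $\lambda$ is the size cap, and we may assume $\lambda\le M$. In part (b), take $\lambda=\sqrt{\min(M,d)}$.

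If $\lambda\ell>cd$, the trivial regret bound $2\sqrt{2d\log M}$ already proves the claim. So assume $\lambda\ell\le cd$ for a small constant $c$.

By (2), $|Z_j|\le3\sqrt d$ for all $j$. Every $R=\theta-\vartheta$ with $\vartheta\in\mathcal S$ then satisfies

$$\max_{g,j}|\langle R_g,Z_j\rangle|\le A:=42\sqrt{d\ell},\qquad \|R\Pi\|_{\rm op}\le10(\sqrt M+\sqrt\ell).\tag{6}$$

All exceptional events in this proof have total probability at most $2/(Md)$, so they add $O(1)$ to the regret. We work outside them from now on.

**Step 3: The noise certificate.** Call $g$ *light* if $|\mathcal C(g)|\le\lambda$, and *heavy* otherwise. Let $\mathcal P$ be the set of pairs containing at least one light location. We claim that, for all $\varepsilon>0$,

$$T^\varepsilon:=\sum_{\{g,h\}\in\mathcal P}\Lambda^\varepsilon_{gh}\,|w_g-w_h|_1\le12\sqrt{\lambda\ell/d}.\tag{7}$$

Let $\phi_g$ be the indicator vector of $\mathcal C(g)$ if $g$ is light, and zero otherwise. Put $U_g=\xi^\top\phi_g$.

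Fix a pair in $\mathcal P$, and write $y=w_g-w_h$ and $\phi=\phi_g-\phi_h$. Let the cluster sizes be $m_g\le m_h$, so that $g$ is light, and let $k$ be the size of their intersection. Then $|y|_1=2(1-k/m_h)$, and

$$\langle y,\phi\rangle=\begin{cases}(1-k/m_g)+(1-k/m_h)&\text{if }h\text{ is light},\\ 1-k/m_h&\text{if }h\text{ is heavy}.\end{cases}$$

In both cases $\langle y,\phi\rangle\ge|y|_1/2$. We also have $|\phi|\le\sqrt{2\lambda}$, $|y|\le|y|_1$ and $|\theta^\top y|\le\sqrt d\,|y|_1$. The vectors $y$ and $\phi$ do not depend on $\xi$, so (2) gives

$$\begin{aligned}\langle U_g-U_h,s_g-s_h\rangle&=\langle\xi^\top\phi,\xi^\top y\rangle+\langle\xi^\top\phi,\theta^\top y\rangle\\&\ge\frac d2|y|_1-C\sqrt{\lambda d\ell}\,|y|_1\ \ge\ \frac d4|y|_1.\end{aligned}$$

Pairs outside $\mathcal P$ have $U_g=U_h=0$. By (2), $\max_g|U_g|\le2\sqrt{\lambda d}$. Identity (3) and Lemma A.1 now give

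$$\frac d4\,T^\varepsilon\le\langle U,B^\varepsilon\rangle\le2\sqrt{\lambda d}\,\sqrt{2\log M}.$$

This proves (7).

**Step 4: Light locations.** Write $B=B(\pi_{\mathcal C})$, and let $R^L$ be $R$ with its heavy rows set to zero. By (3), (6) and (7),

$$\langle R^L,B\rangle=\lim_{\varepsilon\to0}\langle R^L,B^\varepsilon\rangle\le2A\sup_\varepsilon T^\varepsilon\le C\ell\sqrt\lambda.\tag{8}$$

For $\mathcal C\in\mathfrak O_\lambda$, every location is light. Combining (5) and (8) proves (a).

**Step 5: Heavy blocks when $M\le d$.** Let $\mathcal C$ be a partition and $\lambda=\sqrt M$. Let $B^H$ be $B$ with its light rows set to zero.

Rows of $B$ are equal within each block, so $B^H$ has rank at most $\sqrt M$. By the proof of Lemma A.2, its rows lie in the row space of $Z$. Hence

$$\langle R,B^H\rangle\le\|R\Pi\|_{\rm op}\,M^{1/4}\|B\|_F\le C\ell M^{1/4}.$$

Together with (5) and (8), this proves (b) when $M\le d$.

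**Step 6: Heavy blocks when $d<M$.** Now $\lambda=\sqrt d$. Let $H$ be the set of heavy locations; if it is empty, Step 4 suffices. We soften the benchmark policy on $H$.

Put $\tau=d^{1/4}$ and $u(x)=\sum_{h\in H}\pi_{\mathcal C,h}(x)$. Define a probability vector on $H$ by

$$q_h(x)\propto\exp\{(\langle s_h,x\rangle-p'_h)/\tau\},$$

with prices chosen so that $E[uq_h]=1/M$ for every $h\in H$. Such prices exist: these equations are the first-order conditions of

$$p'\mapsto E\Big[u(X)\,\tau\log\sum_{h\in H}e^{(\langle s_h,X\rangle-p'_h)/\tau}\Big]+\frac1M\sum_{h\in H}p'_h,$$

which is invariant under common shifts and coercive modulo them. Equal quotas force $p'_h$, and hence $q_h$, to be equal within each block.

Let $\pi'$ agree with $\pi_{\mathcal C}$ on light locations, and let $\pi'_h=uq_h$ on $H$. Write $B'=B(\pi')$.

First we show that little value is lost. At every $x$,

$$\sum_{h\in H}q_h(x)(\langle s_h,x\rangle-p'_h)\ge\max_{h\in H}(\langle s_h,x\rangle-p'_h)-\tau\log M.$$

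Multiply by $u$ and take expectations. Both policies meet the quotas, so the prices cancel and $\langle s,B-B'\rangle\le\tau\log M$.

The matrix $B-B'$ vanishes on light rows and is constant within blocks. When pairing it with $\theta$, we may therefore replace $\theta_h$ by its block average $s_h-\xi^\top w_h$. By (2), $|\xi^\top w_h|\le2\sqrt{d/\lambda}=2d^{1/4}$ on $H$. Lemma A.1 gives

$$V(\pi_{\mathcal C})-V(\pi')\le\tau\log M+4d^{1/4}\sqrt{2\log M}.\tag{9}$$

Next we bound $\langle R,B'\rangle$. The light rows are covered by (8). For the heavy rows, approximate $u$ by $u^\varepsilon=\sum_{h\in H}\pi^\varepsilon_h$. We have

$$\nabla q_h=\frac{q_h}\tau\Big(s_h-\sum_{j\in H}q_js_j\Big),\qquad \nabla u^\varepsilon=\frac1\varepsilon\sum_{h\in H,\ j\notin H}\pi^\varepsilon_h\pi^\varepsilon_j(s_h-s_j).$$

Integration by parts, (6) and (7) give

$$\begin{aligned}\sum_{h\in H}\langle R_h,E[u^\varepsilon q_hX]\rangle&=E\Big[u^\varepsilon\sum_{h\in H}\langle R_h,\nabla q_h\rangle\Big]+E\Big\langle\sum_{h\in H}q_hR_h,\nabla u^\varepsilon\Big\rangle\\&\le\frac{2A}\tau+AT^\varepsilon\ \le\ C\ell d^{1/4}.\end{aligned}$$

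Let $\varepsilon\to0$, apply (5) to $\pi'$, and add (9). This completes the proof of (b). ∎

## C Proof of Theorem 3

**Exhaustive validation.** Given $Z$, each $\langle\xi',B(\pi_{\mathcal C})\rangle$ is centered Gaussian with variance at most $2(\log M)/M$. There are at most $M^M$ partitions. The regret is therefore at most

$$2\,E\max_{\mathcal C}\langle\xi',B(\pi_{\mathcal C})\rangle\le2\sqrt{2M\log M}\,\sqrt{2(\log M)/M}=4\log M.$$

**A prior.** Let $K$ be a large constant. In part (a), let $b$ be the largest power of two not exceeding $\min(\lambda,M,d)$, and let $r$ be the largest odd integer not exceeding $b/(K\ell)$. The hypothesis ensures $r\ge K\ell$. In part (b), let $b$ be the largest power of two not exceeding $\min(M,d)$, and let $r=1$. In both parts, $b\ge Kr\ell$.

Divide the locations into $M/b$ groups of size $b$. Let $U$ be block diagonal, with one independent $b\times r$ block of random signs for each group. Let $Q$ be an independent standard Gaussian $d\times(rM/b)$ matrix. For a small constant $c_0$, set

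$$\theta=\beta UQ^\top,\qquad \beta^2=\frac{c_0}{\sqrt{bd}},\qquad t_{gh}=\langle U_g,U_h\rangle,\qquad \mathcal C(g)=\{h:t_{gh}>0\}.$$

In part (a), $\mathcal C\in\mathfrak O_\lambda$. In part (b), $\mathcal C$ is a partition.

With probability at least $0.9$, the following hold for an absolute constant $C_1\ge1$:

1. $\|U\|_{\rm op}^2\le C_1b$.
2. $b/4\le|\mathcal C(g)|\le3b/4$ for all $g$.
3. Whenever $\mathcal C(g)\ne\mathcal C(h)$, we have $\langle U_g-U_h,\,U^\top(w_g-w_h)\rangle\ge\sqrt r/4$. At least a quarter of all pairs are of this kind.

Property 1 is the standard norm bound for sign matrices [25], and property 2 is Hoeffding's inequality. For $r=1$, property 3 follows directly from property 2, since the inner product is $2$ or $4$.

For $r\ge K\ell$, Hoeffding's inequality gives $t_{gh}\le r/2$ for all $g\ne h$. Condition on $U_g$ and $U_h$. For $j\notin\{g,h\}$ in the group of $g$, the variables $1\{t_{gj}>0\}(t_{gj}-t_{hj})$ are independent and have sub-Gaussian norm $O(\sqrt r)$. By symmetry and Khintchine's inequality, their mean is

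$$\tfrac12E|t_{gj}|\,(1-t_{gh}/r)\ge\frac{\sqrt r}{4\sqrt2}.$$

The terms $j\in\{g,h\}$ contribute at least $-2r$. Since $b\ge Kr\ell$, the full sum is at least $b\sqrt r/8$ for all pairs, with high probability. Dividing by $|\mathcal C(g)|\le b$ and adding the same bound with $g,h$ exchanged gives the inequality in property 3 for every pair.

Fix $c_0=1/(8C_1)$. Given $U$, we have $\theta_g\sim N(0,\beta^2rI_d)$ with $\beta^2r\le c_0$. So the event $\mathcal G$ that properties 1–3 hold and $\theta\in\Theta$ has probability at least $1/2$. Our prior is the law of $\theta$ given $\mathcal G$.

**The benchmark gains $c\sqrt r$.** Fix $U$ satisfying properties 1–3, and a pair with different clusters. Put $y=w_g-w_h$. Property 2 gives $|y|^2\le8/b$. Properties 1 and 3, with $|U_g-U_h|\le2\sqrt r$, give $|y|^2\ge1/(64C_1b)$.

Over the randomness of $Q$ and $\xi$, the $d$ coordinates of $(\theta_g-\theta_h,\ s_g-s_h)$ are i.i.d. bivariate normal. The first variance is at most $4\beta^2r$, and the covariance is at least $\beta^2\sqrt r/4$. The second variance is $\beta^2|U^\top y|^2+|y|^2$, which lies between $|y|^2$ and $2|y|^2$.

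Since $\beta^2db\ge c_0b$ is a large multiple of $\ell$, (2) gives

$$\langle\theta_g-\theta_h,s_g-s_h\rangle\ge d\beta^2\sqrt r/8,\qquad cd/b\le|s_g-s_h|^2\le64d/b.$$

Lemma A.3 applies with $\gamma=\beta^2b\sqrt r/512$ and gives

$$V(\pi_{\mathcal C})\ge c\beta^2\sqrt{rbd}=cc_0\sqrt r.$$

The exceptional event has probability at most $2(Md)^{-2}$ given $\mathcal G$, which is negligible. Hence the benchmark's average gain under the prior is at least $c_1\sqrt r$, for an absolute constant $c_1>0$ that does not depend on $K$.

**Every rule gains less.** Give the rule two unit-noise copies of $\theta$, which can only help it. Their sufficient statistic is $Y_2$, where $Y_t=\sqrt t\,\theta+\zeta$ with $\zeta$ standard Gaussian. Let $P_t$ be the law of $Y_t$, and put $e(t)=E\|E[\theta\mid Y_t]\|_F^2$.

The function $e$ is nondecreasing. The I-MMSE identity [14] states, equivalently, that $\mathrm{KL}(P_t\|P_0)=\frac12\int_0^te(v)\,dv$. For an independent draw $\theta'$ from the prior, it follows that

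$$e(2)\le\mathrm{KL}(P_4\|P_0)\le\log\big(1+\chi^2(P_4\|P_0)\big)=\log Ee^{4\langle\theta,\theta'\rangle}.\tag{10}$$

Remove the conditioning on $\mathcal G$ at the cost of a factor $4$, retaining only property 1. The expectation then factors over groups.

Consider one group, with sign blocks $U$ and $U'$, and put $J=U^\top U'$. We have $4\beta^2\|J\|_{\rm op}\le1/2$. Integrating out the Gaussian factors gives

$$\det(I-16\beta^4JJ^\top)^{-d/2}\le\exp\{16\beta^4d\|J\|_F^2\}=\exp\{t\|U^\top U'\|_F^2\},\qquad t=16c_0^2/b.$$

Let $z$ be a vector of random signs and $\eta$ a standard Gaussian vector. Since $2t\|U\|_{\rm op}^2\le1/2$,

$$Ee^{t|U^\top z|^2}=Ee^{\sqrt{2t}\langle U\eta,z\rangle}\le Ee^{t|U\eta|^2}\le e^{2t\|U\|_F^2}=e^{32c_0^2r}.$$

Apply this to the $r$ columns of $U'$ and to all groups. Then (10) gives $e(2)\le\log4+32c_0^2r^2M/b$. By Lemma A.1,

$$EV(\hat\pi)\le\sqrt{e(2)\cdot2(\log M)/M}\le\sqrt{3(\log M)/M}+8c_0\sqrt{r/K}.$$

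For large $K$, and a large constant $C$ in the hypothesis, this is at most $c_1\sqrt r/2$. The regret is therefore at least $c_1\sqrt r/2$, which proves both lower bounds. ∎

## D Proof of Theorem 4

Suppose such a rule exists. We may assume $\epsilon<1/4$. Let $d$ be large and even, and set

$$m=\lfloor d^{(1-\epsilon)/2}\rfloor,\qquad N=d/2,\qquad t=10\sqrt{\log d},\qquad \mu=\frac1{2\sqrt3\,t},\qquad k=1+\Big\lfloor\frac{M-N}m\Big\rfloor.$$

**A family of instances.** Choose $k$ disjoint random groups of $m$ locations. Give group $i$ the effect $\mu1_{J_i}$, where the $J_i$ are independent uniform $m$-subsets of $[d]$. The remaining locations have effect zero, and their number lies between $N-m$ and $N$. All such $\theta$ belong to $\Theta$.

Consider the partition into the $k$ groups and one block of zero locations. Except with superpolynomially small probability, all overlaps $|J_i\cap J_j|$ are at most $m/2$. For $g,h$ in different blocks, we then have

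$$\mu^2m\le|\theta_g-\theta_h|^2\le2\mu^2m.$$

The noise in $s_g-s_h$ has variance between $1/m$ and $2/m$ per coordinate. Since $\sqrt\ell\ll\mu m\ll\sqrt d$, (2) gives

$$\langle\theta_g-\theta_h,s_g-s_h\rangle\ge\mu^2m/2,\qquad cd/m\le|s_g-s_h|^2\le Cd/m.$$

At least half of all pairs lie in different blocks. By Lemma A.3, the benchmark's average gain is at least

$$v_0:=c\mu^2m^{3/2}/\sqrt d=d^{1/4-3\epsilon/4-o(1)}.$$

The assumed regret bound therefore implies $EV(\hat\pi)\ge v_0/2$ on this family.

**Embedding a clique.** Take a graph on $d$ vertices with a planted clique of size $2m$, and split its vertices into two fixed halves. With probability at least $1/(2m+1)$, each half contains exactly $m$ clique vertices. Condition on this event, and call the two parts of the clique $S$ and $J$. The $N\times N$ adjacency matrix between the halves equals $1$ on $S\times J$ and has independent fair bits elsewhere.

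Following [21], let $P$ and $Q$ be the laws $N(\sqrt3\mu,1)$ and $N(0,1)$, each conditioned on $[-t,t]$. Their density ratio is at most $2$, so $2Q-P$ is a probability law. Replace each $1$ by a draw from $P$, and each $0$ by a draw from $2Q-P$. A fair bit becomes a draw from $Q$. Up to total variation $O(d^{-10})$, the result is $\sqrt3\mu1_S1_J^\top$ plus standard Gaussian noise.

Append $N$ columns of pure noise. Append $M-N$ simulated rows, consisting of $k-1$ groups with their own uniform $m$-subsets of $[d]$, together with zero rows. The simulated groups have the same signal level $\sqrt3\mu$, and all new rows carry standard noise. Randomly permute all rows and all columns.

Rotating each entry with two fresh standard normals now produces three independent unit-noise copies of a matrix $\theta$ from the family above. Use the first as $Z$. Add noise to the second to obtain $Z'$. Reserve the third as $Z''$.

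**Recovering the clique.** Run the rule on $(Z,Z')$. The hidden group $S$ is exchangeable with the simulated groups, and zero rows contribute nothing to $V$. Therefore

$$Y=\frac1m\sum_{g\in S}M\langle\theta_g,B(\hat\pi)_g\rangle\qquad\text{satisfies}\qquad EY=\frac M{km}EV(\hat\pi)\ge\frac{v_0}2.$$

Lemma A.1 gives $Y\le\mu\sqrt{2m\log M}$, so

$$P(Y\ge v_0/4)\ge\frac{v_0}{4\mu\sqrt{2m\log M}}\ge\frac1d.$$

Pick one of the $N$ graph rows, say $g$, uniformly at random. With probability at least $d^{-2}$, it belongs to $S$ and satisfies $M\langle\theta_g,B(\hat\pi)_g\rangle\ge v_0/4$.

By simulating polynomially many arrivals, compute a vector $v$ within distance $1/d$ of $MB(\hat\pi)_g$, with failure probability $d^{-10}$. Then $|v|=O(\sqrt{\log d})$ and $\langle\theta_g,v\rangle\ge v_0/5$.

The noise in $Z''$ is independent of $v$. Except with probability $d^{-10}$, every graph row $h$ satisfies

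$$\langle Z''_h,v\rangle=1\{h\in S\}\langle\theta_g,v\rangle+O(\log d).$$

Since $v_0\gg\log d$, thresholding at $v_0/10$ recovers $S$ exactly. The clique consists of $S$ and its common neighbors, except with probability $d2^{-m}$.

This procedure runs in polynomial time and succeeds with probability $\Omega(d^{-3})$ for all large even $d$, contradicting the conjecture. ∎
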